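# Single-Neuron Relaxations, Revisited: Exact Convex Hulls for Every Activation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the convex hull of a single neuron, including its affine pre-activation function, for an arbitrary activation function. Tjandraatmadja et al. gave such a description for the ReLU over a box, and Carrasco and Muñoz extended it to S-shaped activations. Neither result covers GELU, SiLU or hard-swish. Our description holds over boxes, $\ell_1$ balls and, more generally, all Hanner polytopes. We prove that a description of this form exists for no other norm ball. For an activation with $k$ concave pieces, separation reduces to a convex problem in $k$ variables, whatever the number $n$ of inputs. For a fixed activation of this kind over a box, this gives $\varepsilon$-accurate separation in $\mathcal O(n\log n)$ time, plus a term polylogarithmic in $n$ and $1/\varepsilon$. For any fixed continuous piecewise linear activation over a box, we give exact separation in $\mathcal O(n)$ time.

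## 1 Introduction

Verifying that a trained neural network is robust is NP-hard [11]. Scalable verifiers therefore replace each neuron by a convex relaxation, and what they can certify depends on how tight that relaxation is. Salman et al. [15] showed that relaxing the activation as a function of one variable imposes a serious limit on such methods.

Tjandraatmadja et al. [17], building on Anderson et al. [1], overcame this limit for the ReLU. Their main theorem lists the inequalities describing the convex hull of the graph of $x\mapsto\max\{0,w\cdot x+b\}$ over a box, and they separate these inequalities in linear time. Carrasco and Muñoz [4] later found a recursive formula for convex and S-shaped activations over a box. Many current networks use activations, such as GELU and SiLU, that are neither.

In this paper we remove the restriction on the shape of the activation, and we determine how far the restriction on the domain can be relaxed. We make three contributions.

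1. We describe the convex hull of a neuron with **any bounded activation function** over **any Hanner polytope**, in the original variables (Theorem 1). If the activation has $k$ concave pieces, the description is an explicit formula with $k$ scalar parameters. The ReLU has $k=0$, S-shaped activations have $k=1$, and GELU has $k=2$.
2. We give separation algorithms.
   - (a) For fixed $k$, separation over a box or an $\ell_1$ ball takes nearly linear time (Proposition 1).
   - (b) For continuous piecewise linear activations, exact separation is strongly polynomial. Over a box it takes $\mathcal O(n)$ time for any fixed number of pieces (Proposition 2). The bound in [17] is for the two pieces of the ReLU.
3. We prove that, among unit balls of norms, a formula of our form holds **only** for Hanner polytopes (Theorem 2).

## 2 Verification via single-neuron hulls

Let $X\subseteq\mathbb R^n$ be a compact convex set known to contain the inputs of a neuron. Let $f(x)=w\cdot x+b$ be its pre-activation function, $T=f(X)$, and $\rho:T\to\mathbb R$ a bounded activation function. We reserve $\sigma(t)=\max\{0,t\}$ for the ReLU. The neuron is the set

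$$S=\{(x,y)\in X\times\mathbb R \mid y=\rho(f(x))\}.$$

Its tightest closed convex relaxation is $\operatorname{cl}\operatorname{Conv}(S)$. The closure is unnecessary when $\rho$ is continuous.

For a bounded function $g$ on $X$, the *concave envelope* $\operatorname{conc}(g)$ is the pointwise infimum of the affine functions that majorize $g$ on $X$. By the separating hyperplane theorem,

$$\operatorname{cl}\operatorname{Conv}(S)=\{(x,y)\in X\times\mathbb R\mid -\operatorname{conc}(-\rho\circ f)(x)\le y\le\operatorname{conc}(\rho\circ f)(x)\}.\tag{1}$$

We write $\upsilon=\operatorname{conc}(\rho\circ f)$. Each statement about $\upsilon$ gives one about the lower bound in (1) when applied to $-\rho$.

### 2.1 Known hulls and their limits

The closest earlier results are the following.

| Reference | Activation | Domain | Description |
|---|---|---|---|
| Tawarmalani et al. [16] | convex | box | explicit |
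| Anderson et al. [1] | ReLU | box, product of simplices | with an indicator variable |
| Tjandraatmadja et al. [17] | ReLU | box | explicit |
| Anh-Nguyen and Huchette [2] | piecewise linear | box | with indicator variables |
| Carrasco and Muñoz [4] | secant-then-function | box | recursive |

The *secant-then-function* property asks that, on every interval, the concave envelope of $\rho$ be a secant followed by the graph of $\rho$. It holds for convex and S-shaped functions. It fails for a smooth function with a strictly concave piece followed by a strictly convex one. In particular, it fails for GELU and SiLU, and for their negatives and reflections.

One can always express $\upsilon(x)$ as a convex problem in the $n$ coefficients of an affine majorant, as in [1, 2]. Our aim is to solve that problem explicitly, up to a number of parameters that does not depend on $n$.

### 2.2 Our approach: Convex majorants

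The usual univariate relaxation bounds $\rho$ from above by a *concave* function. We instead bound it from above by a *convex* function $p$, and then take the exact concave envelope of $p\circ f$. Every valid upper bound on the neuron is dominated by one obtained in this way.

This is useful when a single family of simplices gives the envelope of $p\circ f$ for all convex $p$ at once. The point $x$ then selects the simplex, and only the univariate function $p$ remains to be chosen.

## 3 An exact convex relaxation for a neuron with any activation

*Hanner balls* are defined recursively. The interval $[-1,1]$ is one. If $B_1\subseteq\mathbb R^{n_1}$ and $B_2\subseteq\mathbb R^{n_2}$ are Hanner balls, then so are

$$B_1\times B_2\qquad\text{and}\qquad B_1\oplus B_2=\operatorname{Conv}\big((B_1\times\{0\})\cup(\{0\}\times B_2)\big).$$

The corresponding norms are the maximum and the sum of the two norms. Let $D\le n$ be the number of levels in the construction. Cubes, $\ell_1$ balls and products of $\ell_1$ balls can be built with $D=\mathcal O(\log n)$. A *Hanner polytope* is the image of a Hanner ball under an invertible affine map.

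Given $w$, a *staircase* of a Hanner ball in $\mathbb R^n$ is a sequence $V=(v_0,\dots,v_n)$ built by the following rules. Here $w=(w^1,w^2)$, $V^i$ is any staircase of $B_i$ for $w^i$, and $M_i=\max_{x\in B_i}w^i\cdot x$.

- **Interval.** Take $(-1,1)$ if $w\ge0$, and $(1,-1)$ otherwise.
- **Product.** Start at $(v^1_0,v^2_0)$. At each step advance one of $V^1,V^2$ by one position, until both have ended.
- **Sum.** Number the summands so that $M_1\ge M_2$. Take all points $(v^1_j,0)$, and all points $(0,v^2_j)$ except one of the two with $j\in\{0,n_2\}$. List them in nondecreasing order of $w\cdot v$, with $(v^1_0,0)$ first and $(v^1_{n_1},0)$ last.

Staircases of a Hanner polytope are defined through the affine change of variables. We will show that each staircase is the vertex set of an $n$-simplex, and that these simplices cover $X$. Let $\lambda^V_0,\dots,\lambda^V_n$ be the barycentric coordinates with respect to $V$, which are affine functions of $x$, and let $s^V_j=f(v_j)$.

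A continuous $\rho$ has *$k$ concave pieces* if there are disjoint closed intervals $C_1,\dots,C_k\subseteq T$ such that $\rho$ is concave on each $C_i$ and convex on each component of $T\setminus\bigcup_iC_i$. Single points are allowed as intervals. For $\theta\in\mathbb R^k$, put

$$c_i(\theta_i)=\max_{t\in C_i}\{\rho(t)-\theta_it\},\qquad p_\theta(t)=\max\{\rho(t),\ \theta_1t+c_1(\theta_1),\ \dots,\ \theta_kt+c_k(\theta_k)\}.\tag{2}$$

Our main result is proved in Appendix A.

**Theorem 1.** *Let $X$ be a Hanner polytope and let $\rho:T\to\mathbb R$ be bounded. Then $\operatorname{cl}\operatorname{Conv}(S)$ is the set of all $(x,y)\in X\times\mathbb R$ such that, for every staircase $V$,*

$$y\le\sum_{j=0}^n\lambda^V_j(x)\,p(s^V_j)\qquad\text{for all convex }p\ge\rho\text{ on }T,\tag{3a}$$

$$y\ge\sum_{j=0}^n\lambda^V_j(x)\,q(s^V_j)\qquad\text{for all concave }q\le\rho\text{ on }T.\tag{3b}$$

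*At a given $x$, it suffices to check any one staircase with $x\in\operatorname{Conv}(V)$.*

*If $\rho$ has $k$ concave pieces, then (3a) is needed only for the functions $p_\theta$. For $x\in\operatorname{Conv}(V)$,*

$$\upsilon(x)=\inf_{\theta\in\mathbb R^k}\ \sum_{j=0}^n\lambda^V_j(x)\,p_\theta(s^V_j).\tag{4}$$

*The objective in (4) is convex in $\theta$. If $\rho$ is $\Lambda$-Lipschitz, the infimum is attained in $[-\Lambda,\Lambda]^k$.*

For a box, scale and reflect the coordinates so that $X=[0,1]^n$ and $w\ge0$. Staircases then correspond to permutations. If $x_1\ge\dots\ge x_n$, the data in (4) are

$$s_j=b+w_1+\dots+w_j,\qquad\lambda_j(x)=x_j-x_{j+1}\qquad(x_0=1,\ x_{n+1}=0).\tag{5}$$

For $\rho=\sigma$ and $s_{h-1}<0\le s_h$, this gives $y\le s_hx_h+\sum_{i>h}w_ix_i$. These are the inequalities of [17, Theorem 1].

The second derivative of GELU has the sign of $2-t^2$, and that of SiLU has the sign of $2-t\tanh(t/2)$. Hard-swish is convex apart from two concave kinks. For all three activations, the upper envelope therefore needs at most two parameters and the lower envelope at most one. All three also stay within a constant of $\sigma$. The $\Omega(n)$ gap between the univariate relaxation and the exact hull, proved for the ReLU in [17, Proposition 1], thus holds for them too.

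We turn to separation. We assume that $X$ is given by its construction as a Hanner ball, up to translation and scaling of coordinates. In the next result we count operations on real numbers. Evaluating $\rho$ and finding a maximizer in the univariate concave problem in (2) each count as one operation.

**Proposition 1.** *Let $\rho$ be $\Lambda$-Lipschitz with $k$ given concave pieces, and let $W$ be the length of $T$. Given $\bar x\in X$ and $\varepsilon>0$, one can find a linear inequality $y\le a(x)$, valid for $S$, with $a(\bar x)\le\upsilon(\bar x)+\varepsilon$, in*

$$\mathcal O\big(nD+k^3(k+\log n)\log(2+k\Lambda W/\varepsilon)\big)$$

*operations.*

Every $\theta$ gives a valid inequality, so $\varepsilon$ affects only the strength of the cut.

Exact separation over a box cannot avoid sorting in general. For $\rho(t)=t^2$ and $f(x)=\sum_ix_i$ on $[0,1]^n$, the tight inequality at a generic point has coefficient $2j-1$ on the $j$-th largest coordinate. Sorting can be avoided for piecewise linear activations.

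**Proposition 2.** *Let $\rho$ be continuous and piecewise linear with $K$ pieces. Given $\bar x\in X$, a valid linear inequality $y\le a(x)$ with $a(\bar x)=\upsilon(\bar x)$ can be found*

*(a) in strongly polynomial time, with $K$ part of the input;*

*(b) in $\mathcal O(n)$ time, if $X$ is a box and $K$ is fixed.*

Both propositions are proved in Appendix B.

For continuous $\rho$, the hull over a face $X'$ of $X$ is $\operatorname{Conv}(S)\cap(X'\times\mathbb R)$. A product of simplices is a face of a product of $\ell_1$ balls, so our results also cover one-hot encoded inputs.

**Connections with Carrasco and Muñoz [4].** Their recursion computes up to $n$ univariate envelopes, and they raise the question of a non-recursive formula for S-shaped activations. Equations (4) and (5) with $k=1$ give one, as a minimum over a single scalar.

**Connections with Anh-Nguyen and Huchette [2].** Their procedure separates a point $(x,y,z)$ in which the values $z$ of the piece indicators are given. For slopes in a set $\{0,s\}$ it takes $\mathcal O(n\log n+K)$ time, and they build the general piecewise linear case from this one. Separation in the original variables must also optimize over $z$, which Proposition 2(b) does in linear time.

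**Connections with other work.** For convex $\rho$ over a box, Theorem 1 is [16, Corollary 3.14]. He and Tawarmalani [10] use staircase triangulations of products of simplices to obtain envelopes of supermodular functions. Our product rule is that classical construction. Minimizing an expectation over convex majorants is the dual problem of Dworczak and Martini [7] in Bayesian persuasion. In their language, the distribution with mass $\lambda_j(x)$ at $s_j$ is the prior and $p$ is the price function.

## 4 A characterization of the admissible norm balls

Theorem 1 summarizes the domain, the weights and the point $x$ by one distribution on the real line, which serves every activation. We now identify the norm balls for which such a summary exists.

**Theorem 2.** *Let $X$ be the unit ball of a norm on $\mathbb R^n$. The following are equivalent.*

*(a) $X$ is a Hanner polytope.*

*(b) For every affine $f$ and every $x\in X$, there is a probability measure $\nu$ on $f(X)$ such that, for every continuous $\rho$,*

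$$\operatorname{conc}(\rho\circ f)(x)=\inf\Big\{\int p\,d\nu\ \Big|\ p\ge\rho,\ p\text{ convex}\Big\}.$$

*(c) For all $w,\tau,\tau'$, the concave envelope over $X$ of $\sigma(w\cdot x-\tau)+\sigma(w\cdot x-\tau')$ is the sum of the concave envelopes of the two terms.*

On every other norm ball, then, the formula already fails for convex activations with at most three linear pieces. The proof is in Appendix C.

**Outlook: The hull as a subroutine.** The verifiers `OptC2V` and `FastC2V` of [17] access the hull through a separation routine in the original variables. Propositions 1 and 2 supply that routine for other activations, for both upper and lower bounds. We have not run experiments, and we make no claim about verification rates. Two questions remain open: whether the constant in Proposition 2(b) can be made polynomial in $K$, and which non-symmetric domains satisfy Theorem 2(b).

## A Proof of Theorem 1

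### A.1 An illustrative example

Take $X=[0,1]^2$, $f(x)=3x_1+x_2$ and $\rho(t)=\sigma(1-|t-2|)$. There is one concave piece, $C_1=\{2\}$, and $p_\theta(t)=\max\{\rho(t),1+\theta(t-2)\}$. The two staircases have values $s=(0,3,4)$ and $s=(0,1,4)$. The objective in (4) is piecewise linear in $\theta$, so only $\theta\in\{\pm\frac12,\pm1\}$ need be considered. After removing dominated terms,

$$\upsilon(x)=\min\{f(x)/2,\ \ 2-f(x)/2,\ \ 3x_1,\ \ 3-3x_1\}.$$

The univariate relaxation gives only the first two terms. At $x=(1,0)$ it allows $y=1/2$, while $\upsilon(x)=0$.

### A.2 Staircases

**Lemma 1.** *Let $B\subseteq\mathbb R^n$ be a Hanner ball and $M=\max_{x\in B}w\cdot x$. Every staircase $V$ has the following properties.*

*(a) Its points lie in $B$ and are affinely independent. Moreover, $v_0=-v_n$ and $-M=w\cdot v_0\le\dots\le w\cdot v_n=M$.*

*(b) The functions $\lambda_0$ and $\lambda_n$ are nonnegative on $B$.*

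*(c) For every $\tau$, the affine function $r_\tau(x)=\sum_j\lambda_j(x)\sigma(w\cdot v_j-\tau)$ majorizes $\sigma(w\cdot x-\tau)$ on $B$.*

*In addition, (d) every $x\in B$ lies in $\operatorname{Conv}(V)$ for some staircase $V$.*

*Proof.* We use induction on the construction of $B$. The case of an interval is immediate. Superscripts $1$ and $2$ refer to the two constituents.

**Products.** The differences $v_j-v_{j-1}$ are those of $V^1$ and $V^2$, padded with zeros. They form a basis, and $M=M_1+M_2$, so (a) follows.

If the first step advances $V^i$, then $\lambda_0(x)=\lambda^i_0(x^i)$, since these affine functions agree on $V$. The same reasoning applies to the last step and $\lambda_n$. This gives (b).

For (c) we use the standard splitting of a threshold for comonotone sums [6]. If $|\tau|\ge M$, then $\sigma(w\cdot x-\tau)$ is affine on $B$ and there is nothing to prove. Otherwise, consider the polygonal path through the images of $v_0,\dots,v_n$ under $x\mapsto(w^1\cdot x^1,w^2\cdot x^2)$. It is nondecreasing in both coordinates, and it contains a point $(\tau_1,\tau_2)$ with $\tau_1+\tau_2=\tau$. At each $x\in V$, the two numbers $w^i\cdot x^i-\tau_i$ are both nonnegative or both nonpositive. Hence

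$$r_\tau(x)=r^1_{\tau_1}(x^1)+r^2_{\tau_2}(x^2)$$

on $V$, and so everywhere. Induction and the subadditivity of $\sigma$ give (c).

For (d), choose $V^i$ with $x^i\in\operatorname{Conv}(V^i)$. Split $[0,1)$ into consecutive half-open intervals of lengths $\lambda^i_0(x^i),\dots,\lambda^i_{n_i}(x^i)$, and let $\eta^i(u)=v^i_j$ on the $j$-th of them. As $u$ increases, $(\eta^1(u),\eta^2(u))$ runs through a subsequence of a staircase. Its integral over $[0,1)$ is $x$.

**Sums.** Let $\mu$ be the barycentric coordinate of the omitted end of $V^2$. By induction, $\mu\ge0$ on $B_2$. Also $\mu(0)=1/2$, because the origin is the midpoint of the two ends. The retained points of $V^2$ are affinely independent and lie on the hyperplane $\mu=0$, which misses the origin. They are therefore linearly independent. Together with $M=M_1\ge M_2$, this gives (a).

Given affine functions $a^i$ on $\mathbb R^{n_i}$, define

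$$a(x)=a^1(x^1)+a^2(x^2)-a^1(0)+2\big(a^1(0)-a^2(0)\big)\mu(x^2).$$

Then

$$a(x^1,0)=a^1(x^1),\qquad a(0,x^2)=a^2(x^2)+2\big(a^1(0)-a^2(0)\big)\mu(x^2).$$

Thus $a$ agrees with $a^i$ at the points of $V$ taken from $V^i$. If $a^1(0)\ge a^2(0)$, then also $a(0,\cdot)\ge a^2$ on $B_2$.

Taking $a^1=\lambda^1_0$ and $a^2=\mu$ gives $a=\lambda_0$. This function is nonnegative on both summands, and hence on $B$. Taking $a^1=\lambda^1_{n_1}$ instead gives $\lambda_n$, which proves (b).

Taking $a^i=r^i_\tau$ gives $a=r_\tau$. Here

$$a^i(0)=\tfrac12\big(\sigma(M_i-\tau)+\sigma(-M_i-\tau)\big).$$

The right side is an even convex function of $M_i$, so $a^1(0)\ge a^2(0)$. Hence $r_\tau$ majorizes the convex function $\sigma(w\cdot x-\tau)$ on both summands, and so on their convex hull. This proves (c).

For (d), let $t$ be the norm of $x^2$. Write $x=((1-t)\xi^1,t\xi^2)$, with $\xi^1\in B_1$ and $\xi^2$ on the boundary of $B_2$. Choose $V^i$ with $\xi^i\in\operatorname{Conv}(V^i)$. One end of $V^2$ has weight zero in $\xi^2$. Otherwise $\xi^2$ would be a convex combination of points of $B_2$ with positive weight on the origin, and hence an interior point. Omitting that end gives a staircase whose convex hull contains $x$. ∎

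### A.3 Convex majorants

**Lemma 2.** *Let $X$ be a polytope, and let $a$ be an affine function with $a\ge\rho\circ f$ on $X$. There is a convex piecewise linear $p:\mathbb R\to\mathbb R$ with $p\ge\rho$ on $T$ and $p\circ f\le a$ on $X$.*

*Proof.* For $t\in T$, put $p(t)=\min\{a(x)\mid x\in X,\ f(x)=t\}$. Both inequalities hold by definition. The graph of $p$ is the lower boundary of the convex polygon $\{(f(x),a(x))\mid x\in X\}$. So $p$ is convex and piecewise linear, and it extends to such a function on $\mathbb R$. ∎

**Lemma 3.** *Let $\rho$ have $k$ concave pieces.*

*(a) Every $p_\theta$ is a convex majorant of $\rho$ on $T$.*

*(b) If $p:\mathbb R\to\mathbb R$ is convex and $p\ge\rho$ on $T$, then $p\ge p_\theta$ on $T$ for some $\theta$. If $\rho$ is $\Lambda$-Lipschitz, we can take $\theta\in[-\Lambda,\Lambda]^k$.*

*Proof.* (a) The function $p_\theta$ is continuous and majorizes $\rho$. At each interior point $t$ of $T$, some line supports it from below in a neighborhood of $t$. Indeed, if $t\in C_i$, then $\rho(t)\le\theta_it+c_i(\theta_i)$, so one of the lines in (2) attains the maximum at $t$. If $t$ lies in no $C_i$, then $p_\theta$ is a maximum of convex functions near $t$.

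Suppose $p_\theta$ is not convex. Then $p_\theta$ minus one of its chords has a positive maximum inside the interval of that chord. At the leftmost maximizer, the local supporting line of this difference must be horizontal. The difference is then constant nearby, which contradicts the choice of the leftmost maximizer.

(b) The strict epigraph of $p$ and the hypograph of $\rho|_{C_i}$ are disjoint convex sets. A line separating them cannot be vertical, because $p$ is finite on $\mathbb R$. So there is an affine $\ell_i\le p$ with $\ell_i\ge\rho$ on $C_i$. Let $\theta_i$ be its slope. Then $\theta_it+c_i(\theta_i)\le\ell_i(t)\le p(t)$ for all $t$, and hence $p_\theta\le p$.

Suppose that $\rho$ is $\Lambda$-Lipschitz and $\theta_i>\Lambda$. The maxima defining $c_i(\theta_i)$ and $c_i(\Lambda)$ are both attained at the left end $t_i$ of $C_i$. The line of slope $\Lambda$ through $(t_i,\rho(t_i))$ lies below $\rho$ to the left of $t_i$, and below the line of slope $\theta_i$ to the right. Replacing $\theta_i$ by $\Lambda$ therefore does not increase $p_\theta$. The case $\theta_i<-\Lambda$ is symmetric. ∎

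### A.4 Proof of Theorem 1

We may assume that $X$ is a Hanner ball. Fix a staircase $V$ and a convex $p\ge\rho$ on $T=[s_0,s_n]$. Let $\hat p$ be the piecewise linear interpolant of $p$ at $s_0,\dots,s_n$. Then $\hat p\ge p$ on $T$. Also, $\hat p$ is an affine function plus a nonnegative combination of functions $\sigma(t-\tau)$. Lemma 1(c) gives, for all $x\in X$,

$$\rho(f(x))\le\hat p(f(x))\le\sum_j\lambda_j(x)\hat p(s_j)=\sum_j\lambda_j(x)p(s_j).$$

So (3a) is valid, and its right side is at least $\upsilon(x)$.

Conversely, fix $x\in X$ and any staircase with $x\in\operatorname{Conv}(V)$. One exists by Lemma 1(d). Let $a$ be an affine majorant of $\rho\circ f$, and take $p$ from Lemma 2. Since every $\lambda_j(x)$ is nonnegative,

$$\sum_j\lambda_j(x)p(s_j)\le\sum_j\lambda_j(x)a(v_j)=a(x).$$

Taking the infimum over $a$ shows that $\upsilon(x)$ is the infimum of the right sides of (3a) for this one staircase. The same argument for $-\rho$, together with (1), proves the description (3).

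If $\rho$ has $k$ concave pieces, Lemma 3 lets us replace the function $p$ of Lemma 2 by some $p_\theta\le p$. This proves (4). Each $c_i$ is a finite maximum value of a family of affine functions of $\theta_i$, so the objective in (4) is convex and continuous. In the Lipschitz case, Lemma 3(b) restricts $\theta$ to the compact set $[-\Lambda,\Lambda]^k$, where the infimum is attained. ∎

## B Proofs of other results from Section 3

### B.1 Proof of Proposition 1

**Finding the staircase.** We follow the proof of Lemma 1(d). Each point of a staircase is stored as its linear function value, its weight, and its positions in the constituent staircases. At each node of the construction, we compute a norm, rescale, and merge two sorted lists. This takes time linear in the dimension of the node. We thus obtain $V$, the values $s_j$ and the weights $\lambda_j=\lambda_j(\bar x)$ in $\mathcal O(nD)$ operations.

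**Evaluating the objective.** Let $\Phi(\theta)$ be the objective in (4). Combine equal values $s_j$, and compute prefix sums of $\lambda_j$, $\lambda_js_j$ and $\lambda_j\rho(s_j)$.

Given $\theta$, find maximizers $t_i$ in (2), and compute the upper envelope of the $k$ lines in $\mathcal O(k^2)$ operations. Its breakpoints and the endpoints of the $C_i$ split $T$ into $\mathcal O(k)$ cells. On each cell the envelope is one line $\ell$, and binary search locates the $s_j$ in that cell.

On a cell inside some $C_i$, we have $p_\theta=\ell$. On any other cell $\rho-\ell$ is convex, so the indices with $\rho(s_j)\le\ell(s_j)$ are consecutive. One binary search on the signs of successive differences finds a minimizer of $(\rho-\ell)(s_j)$. Two more find the ends of this range.

Let $J_i$ be the set of indices assigned in this way to line $i$. The prefix sums give $\Phi(\theta)$, and they give a subgradient with components $\sum_{j\in J_i}\lambda_j(s_j-t_i)$. The total cost is $\mathcal O(k(k+\log n))$.

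**Minimizing.** For $\theta\in[-\Lambda,\Lambda]^k$, each line touches the graph of $\rho$, so $\rho\le p_\theta\le\rho+2\Lambda W$. Hence $\Phi$ varies by at most $2\Lambda W$ on this cube. The ellipsoid method [3, Section 2.2], or bisection if $k=1$, finds an $\varepsilon$-minimizer in $\mathcal O(k^2\log(2+k\Lambda W/\varepsilon))$ iterations. Each iteration needs at most one evaluation and $\mathcal O(k^2)$ further operations.

**Writing the inequality.** One scan gives all values $y_j=p_\theta(s_j)$. We recover the affine function $a$ with $a(v_j)=y_j$ recursively. Its constant term is $a(0)=(y_0+y_n)/2$. At a product, assign each increment $y_j-y_{j-1}$ to the factor that advanced. This determines the values on each $V^i$ up to a constant. At a sum, the only missing value is at the omitted end of $V^2$. It equals $2a(0)$ minus the value at the other end. The recursion takes $\mathcal O(nD)$ operations. ∎

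### B.2 Proof of Proposition 2

**(a)** Take the $C_i$ to be the concave kinks $\{t_i\}$ of $\rho$. Then (4) is the linear program

$$\min_{p,\theta}\Big\{\sum_j\lambda_jp_j\ \Big|\ p_j\ge\rho(s_j),\quad p_j\ge\rho(t_i)+\theta_i(s_j-t_i)\quad\forall i,j\Big\}.$$

Each inequality involves at most two variables. Dadush et al. [5] proved that all such linear programs can be solved in strongly polynomial time. The staircase and the final inequality are computed as in Appendix B.1.

**(b)** Assume $X=[0,1]^n$ and $w\ge0$. The case $w=0$ is trivial. Let $b=t_0<\dots<t_K$ be the endpoints of $T$ and the breakpoints between them, decreasing $K$ if necessary. Put $\Delta_i=t_i-t_{i-1}$, and write

$$\rho(t)=\rho(t_0)+\sum_{i=0}^{K-1}\gamma_i\sigma(t-t_i).$$

Let $\omega(x)$ be the maximum of $\rho(t_0)+\sum_{i<K}\gamma_iy_i$ over $u_1,\dots,u_{K-1}\in[0,1]$ and $y_1,\dots,y_{K-1}\in\mathbb R$, subject to

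$$\Delta_iu_i\le y_{i-1}-y_i\le\Delta_iu_{i-1}\qquad(1\le i\le K),\tag{6a}$$

$$y_i\le(b-t_i)u_i+\sum_{j=1}^nw_j\min\{x_j,u_i\}\qquad(1\le i<K).\tag{6b}$$

Here $u_0=1$, $y_0=f(x)-t_0$ and $u_K=y_K=0$. This system combines the incremental formulation [13] with the ReLU inequalities of [1] at each breakpoint.

**Exactness.** We claim that $\omega=\upsilon$. The constraints define a convex set in $(x,u,y)$, so $\omega$ is concave. The choice $y_i=\sigma(f(x)-t_i)$ and $u_i=\mathbf 1[f(x)>t_i]$, for $1\le i<K$, is feasible. Hence $\omega\ge\rho\circ f$, and so $\omega\ge\upsilon$.

Conversely, take a feasible $(u,y)$. By (6a), the numbers $z_i=u_{i-1}-u_i$ form a probability vector. Draw an index $i$ with probability $z_i$, and put

$$Z=t_{i-1}+\frac{y_{i-1}-y_i-\Delta_iu_i}{z_i}\in[t_{i-1},t_i].$$

For every $i$, we have $\mathbb E[\sigma(Z-t_{i-1})-\sigma(Z-t_i)]=y_{i-1}-y_i$. Hence $\mathbb E\sigma(Z-t_i)=y_i$. In particular, $\mathbb EZ=f(x)$ and the objective value is $\mathbb E\rho(Z)$.

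Let $U$ be uniform on $[0,1]$, and let $Y=b+\sum_jw_j\mathbf 1[U\le x_j]$. By (5), the law of $Y$ places mass $\lambda_j(x)$ at $s_j$ for each $j$. Let $A_i$ be the event that the drawn index exceeds $i$, which has probability $u_i$. By (6b),

$$\mathbb E[Z\,\mathbf 1_{A_i}]=y_i+t_iu_i\le\mathbb E\big[Y\,\mathbf 1[U\le u_i]\big].$$

This also holds, with equality, for $i=0$ and $i=K$. For any $\tau$, the event $\{Z>\tau\}$ is one of the $A_i$. Therefore

$$\mathbb E\sigma(Z-\tau)\le\mathbb E\big[(Y-\tau)\mathbf 1[U\le u_i]\big]\le\mathbb E\sigma(Y-\tau).$$

Since $Z$ and $Y$ have finite supports and equal means, it follows that $\mathbb E\rho(Z)\le\mathbb Ep(Z)\le\mathbb Ep(Y)$ for every convex $p\ge\rho$. Theorem 1 now gives $\omega\le\upsilon$.

**Solving (6) at $\bar x$.** We use prune and search, in the manner of Megiddo [14]. To keep all subproblems feasible, relax every inequality in (6) by a common variable $e\ge0$. We minimize the pair $(e,-\text{objective})$ lexicographically, which leaves the optimal solutions unchanged.

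For each $i$, we maintain an interval of allowed values for $u_i$ and a list of unresolved terms $w_j\min\{\bar x_j,u_i\}$. The breakpoints of the listed terms lie in the interval. The other terms are affine on the interval and are stored as one sum.

Consider a list of length $m'$. Find its median breakpoint $\alpha$ in linear time, and merge all terms with that breakpoint. If there is no larger breakpoint, at most $m'/2+1$ terms remain. Otherwise let $\alpha'$ be the next larger one. Recursively compute the optimal pairs $\phi(\alpha)$ and $\phi(\alpha')$ of the subproblems with $u_i$ fixed at these values. Each subproblem has one fewer nonempty list.

The function $\phi$ is convex with respect to the lexicographic order. If $\phi(\alpha)\le\phi(\alpha')$, we may therefore impose $u_i\le\alpha'$. Otherwise we may impose $u_i\ge\alpha$. In both cases at most $m'/2+1$ terms remain unresolved.

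Let $R_d(m)$ be the time needed with at most $d$ nonempty lists, each of length at most $m$. Processing each list once gives

$$R_d(m)\le R_d(m/2+1)+2d\,R_{d-1}(m)+\mathcal O(m).$$

If $d=0$ or $m\le4$, the problem is a linear program of constant size. Induction on $d$ gives $R_d(m)=\mathcal O(m)$. We thus obtain an optimal $(u^*,y^*)$ in $\mathcal O(n)$ time.

**Writing the inequality.** Replace each constraint (6b) by the two constraints

$$y_i\le(b-t_i)u_i+\sum_{j\in I}w_jx_j+\sum_{j\notin I}w_ju_i,\qquad I=\{j\mid\bar x_j<u_i^*\}\ \text{ and }\ I=\{j\mid\bar x_j\le u_i^*\}.$$

The resulting linear program has constant size and is a relaxation for every $x$. At $x=\bar x$ it agrees with (6) near $(u^*,y^*)$, so its value there is $\omega(\bar x)$. The vector $x$ enters affinely, and only through the right-hand sides and the constant term of the objective. An optimal dual solution at $\bar x$ therefore gives an affine function $a\ge\omega$ on $X$ with $a(\bar x)=\omega(\bar x)$. Its coefficients can be written down in $\mathcal O(n)$ time. ∎

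## C Proof of Theorem 2

Theorem 1 gives (a)$\Rightarrow$(b). For convex $\rho$, the infimum in (b) is $\int\rho\,d\nu$, which is additive in $\rho$. So (b)$\Rightarrow$(c).

For (c)$\Rightarrow$(a) we use the following theorem of Hansen and Lima [9]: *if every three pairwise intersecting closed balls in a finite-dimensional real normed space have a common point, then its unit ball is a Hanner polytope.*

Assume (c) for the rest of this appendix, and let $X^\circ$ be the polar of $X$.

**Lemma 4.** *Let $H$ be a face of $X$, possibly $X$ itself. Let $z$ be a relative boundary point of $H$ at which $H$ has a unique supporting hyperplane in its affine hull. Write this hyperplane as $\{g=0\}$, with $g$ affine and nonnegative on $H$. If $w\cdot x$ has a unique maximizer $u^+$ and a unique minimizer $u^-$ on $H$, then $g(u^+)=0$ or $g(u^-)=0$.*

*Proof.* Suppose both values are positive. Fix $o$ in the relative interior of $H$, and put

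$$x=z+\varepsilon(o-z),\qquad\alpha^\pm=\frac{2g(x)}{3g(u^\pm)},\qquad d^\pm=(o-z)-\frac{2g(o)}{3g(u^\pm)}(u^\pm-z).$$

Then $g(x)=\varepsilon g(o)>0$, and

$$x=\alpha^\pm u^\pm+(1-\alpha^\pm)\Big(z+\frac{\varepsilon}{1-\alpha^\pm}\,d^\pm\Big).\tag{7}$$

The derivative of $g$ along $d^\pm$ is $g(o)/3>0$. Because the supporting hyperplane at $z$ is unique, $d^\pm$ lies in the relative interior of the tangent cone of $H$ at $z$. We can therefore fix $\varepsilon>0$ so small that both versions of (7) are convex combinations of points of $H$.

For $\delta>0$, let

$$\varphi^\pm(\xi)=\sigma\big(1\pm w\cdot(\xi-u^\pm)/\delta\big).$$

These functions take values in $[0,1]$ on $H$, and $\varphi^\pm(u^\pm)=1$. By (7), $\operatorname{conc}(\varphi^\pm)(x)\ge\alpha^\pm$. As $\delta\to0$, their supports in $H$ shrink to the distinct points $u^\pm$. So for small $\delta$,

$$g\ge\tfrac45\big(g(u^+)\varphi^++g(u^-)\varphi^-\big)\quad\text{on }H.$$

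Since $\sigma(-t)=\sigma(t)-t$, condition (c) applies to $\varphi^++\varphi^-$. Hence there is a finitely supported random point $\xi\in X$ with mean $x$ and

$$\mathbb E\varphi^+(\xi)+\mathbb E\varphi^-(\xi)=\operatorname{conc}(\varphi^+)(x)+\operatorname{conc}(\varphi^-)(x).$$

Each expectation is at most the corresponding envelope, so each equals it. Thus $\mathbb E\varphi^\pm(\xi)\ge\alpha^\pm$. Since $H$ is a face, $\xi$ takes values in $H$. Consequently

$$g(x)=\mathbb Eg(\xi)\ge\tfrac45\big(g(u^+)\alpha^++g(u^-)\alpha^-\big)=\tfrac{16}{15}\,g(x),$$

a contradiction. ∎

**Lemma 5.** *$X$ is a polytope, and $h\cdot v=\pm1$ for all vertices $h$ of $X^\circ$ and $v$ of $X$.*

*Proof.* Let $h$ and $v$ be exposed points of $X^\circ$ and $X$. A unit vector $z$ exposing $h$ is a boundary point of $X$ whose only supporting hyperplane is $h\cdot x=1$. A linear function exposing $v$ has $-v$ as its unique minimizer. Lemma 4, with $H=X$ and $g(x)=1-h\cdot x$, gives $h\cdot v=\pm1$.

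By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points. So the exposed points of $X^\circ$ contain a basis of $\mathbb R^n$. An exposed point of $X$ is determined by its products with this basis, so there are at most $2^n$ of them. Hence $X$ is a polytope. ∎

For nonempty proper faces $G$ of $X^\circ$ and $F$ of $X$, define

$$\operatorname{val}(G,F)=\min_{h\in G}\max_{v\in F}h\cdot v=\max_{v\in F}\min_{h\in G}h\cdot v\in[-1,1].$$

The two expressions agree by the minimax theorem.

**Lemma 6.** *For all such faces, $\operatorname{val}(G,F)=\pm1$.*

*Proof.* Suppose not. Choose a pair with value $\kappa\in(-1,1)$ and with $\dim F+\dim G$ minimal. We first show that $F$ is centrally symmetric, with $G$ as its polar. We then contradict Lemma 4.

Every saddle point $(h^*,v^*)$ lies in the relative interior of $G\times F$. Otherwise it would be a saddle point of a smaller pair with the same value. Fix one. Then $h^*\cdot v=\kappa$ on $F$ and $h\cdot v^*=\kappa$ on $G$. With $G_0=G-h^*$ and $F_0=F-v^*$, this gives

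$$(h^*+\eta)\cdot(v^*+d)=\kappa+\eta\cdot d\qquad(\eta\in G_0,\ d\in F_0).$$

No nonzero vector in the span of $F_0$ is orthogonal to $G_0$. If there were one, moving $v^*$ along it would produce a saddle point on the relative boundary. The same holds with the roles reversed. So the two spans are dual spaces under the inner product, and we write $\diamond$ for polarity between them. Their common dimension is positive, by Lemma 5.

For each facet $F'$ of $F$, we have $\operatorname{val}(G,F')\le\kappa$. Minimality forces this value to be $-1$, so some $h\in G$ satisfies $h\cdot v=-1$ throughout $F'$. It follows that $\min_{\eta\in G_0}\eta\cdot d=-1-\kappa$ for every $d$ on the relative boundary of $F_0$. That is,

$$F_0=-(1+\kappa)\,G_0^\diamond.$$

In the same way, $\operatorname{val}(G',F)=1$ for each facet $G'$ of $G$, which gives

$$G_0=(1-\kappa)\,F_0^\diamond.$$

Together these yield $F_0=-\frac{1+\kappa}{1-\kappa}F_0$. Comparing diameters gives $\kappa=0$. Hence $F_0=-F_0$ and $G_0=F_0^\diamond$.

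Let $d$ be a vertex of $F_0$. Then $G'=\{h\in G\mid h\cdot(v^*+d)=1\}$ is a facet of $G$. By polarity, $v^*+d$ is the only point of $F$ whose product with all of $G'$ is $1$. By symmetry, $v^*-d$ is the only point of $F$ whose product with all of $G'$ is $-1$. Put

$$E=\{x\in X\mid h\cdot x=1\ \ \forall h\in G\},\qquad H=\{x\in X\mid h\cdot x=1\ \ \forall h\in G'\}.$$

By polytope duality, $E$ is a nonempty facet of $H$. Moreover,

$$H\cap F=\{d+v^*\},\qquad H\cap(-F)=\{d-v^*\}.$$

Neither of these points lies in $E$, since both have product $0$ with $h^*\in G$.

Choose $w$ whose set of maximizers on $X$ is $F$. Its set of minimizers is $-F$. On $H$ it therefore has the unique maximizer $d+v^*$ and the unique minimizer $d-v^*$. This contradicts Lemma 4, applied with $z$ in the relative interior of $E$. ∎

*Proof of (c)$\Rightarrow$(a).* Let $E$ and $F$ be disjoint nonempty faces of $X$, and let $G=\{h\in X^\circ\mid h\cdot x=1\ \forall x\in E\}$. If $\operatorname{val}(G,F)=1$, then some point of $F$ lies in $E$. So Lemma 6 gives $\operatorname{val}(G,F)=-1$. In other words,

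$$\text{some }h\in X^\circ\text{ equals }1\text{ on }E\text{ and }-1\text{ on }F.\tag{8}$$

The passage from (8) to the intersection property is classical [8, 12]. We include the argument.

Given $x$ and $y$, choose $z$ of largest norm subject to

$$\|z\|+\|x-z\|=\|x\|,\qquad\|z\|+\|y-z\|=\|y\|.$$

We claim that $\|x-y\|=\|x-z\|+\|y-z\|$. This is clear if $z\in\{x,y\}$. Otherwise, let $E$ and $F$ be the smallest faces containing the unit vectors along $x-z$ and $y-z$. Suppose $e\in E\cap F$. For small $t>0$, subtracting $te$ decreases the norms of both $x-z$ and $y-z$ by exactly $t$. By the triangle inequality, $z+te$ then satisfies both constraints and has norm $\|z\|+t$, a contradiction. So $E$ and $F$ are disjoint, and applying the functional from (8) to $x-y$ proves the claim.

After translation, we conclude that any three points $x_1,x_2,x_3$ admit a point $z$ whose distances $d_i=\|x_i-z\|$ satisfy $d_i+d_j=\|x_i-x_j\|$ for $i\ne j$.

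Now suppose the closed balls with centers $x_i$ and radii $r_i$ intersect pairwise. Then $d_i+d_j\le r_i+r_j$ for $i\ne j$. If $d_i\le r_i$ for all $i$, then $z$ is a common point. Otherwise, say $t=d_1-r_1>0$, and move $z$ a distance $t$ toward $x_1$. The new point is at distance $r_1$ from $x_1$, and at distance at most $d_j+t\le r_j$ from $x_j$ for $j=2,3$. So the three balls have a common point, and the theorem of Hansen and Lima shows that $X$ is a Hanner polytope. ∎
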